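Claude

*Autonomous unpublished manuscript*

UDC 517.95 : 517.988

# Ordering of stable states and bistability of convex nanoelectromechanical membranes

**Relevance.** Two-sided approximations compute the least and the greatest equilibrium of an electrostatic membrane. To find its stable modes of operation, one must also know whether other stable equilibria lie between these two.

**Goal.** To answer this question for convex plane membranes with constant dielectric properties and pressure.

**Research methods.** A hodograph transformation turns the equation $-\Delta u=F(u)$, for any positive $F$, into a convex equation on a cylinder. Stability yields a maximum principle for the new equation.

**The results.** Let $F$ be smooth and positive, and let the domain be bounded, plane, smooth and convex, with positive boundary curvature. Then a stable solution of the Dirichlet problem lies above every subsolution whose maximum does not exceed its own. In particular, stable solutions are totally ordered, and at most one stable state touches a flat rigid stop. There are at most two stable states in each of the following models:

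- an attractive Casimir force with nonnegative pressure and a stop;
- the repulsive Casimir model $F(u)=\lambda(1-u)^{-2}-\mu(1-u)^{-4}$ with $0<\mu\le\lambda/100$.

On arbitrary bounded convex plane domains the same statements hold for strictly stable states.

**Conclusions.** In these two models the two-sided approximations miss no stable mode of operation (no strictly stable mode, for a general convex domain).

**Keywords:** *two-sided approximations, stable solution, convex domain, obstacle problem, hodograph transformation, Casimir force, bistability.*

## 1. Introduction

Konchakovska and Sidorov [1] enclose the deflection of a nanoelectromechanical system (NEMS) between an increasing and a decreasing sequence. They prove that the two limits coincide under a contraction condition, and propose repulsive Casimir forces as the next subject. Without contraction the limits may differ, and the iteration says nothing about stable states between them.

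For a strictly convex force without contact, the least solution is the only stable one [2]. A repulsive force or an insulating layer destroys this convexity and allows collapsed states.

For the repulsive force, Lindsay, Lega and Glasner [3] found two stable branches by asymptotics and computation. The one-dimensional diagram for weak repulsion was analysed rigorously in [4], and plane domains were treated numerically in [5]. For the insulating layer, Laurençot and Walker [6] proved uniqueness of the contact ("zipped") state in one dimension with a constant profile. We know of no bound on the number of stable states of a general convex membrane in either model.

The closest results for general convex domains concern special equations: Bernoulli's problem [7] and the Lane–Emden equation [8, 9]. The proofs in [7, 8] use convex level sets. These are unavailable here, since even strictly stable solutions in convex plane domains may have nonconvex level sets [10].

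Our main result, Theorem 3.1, requires no monotonicity or convexity of the force. For a stable solution $u$ in a smooth, positively curved convex plane domain, a smooth positive $F$, and any subsolution $v$, it gives

$$\max v\le\max u\quad\Longrightarrow\quad v\le u\ \text{ everywhere}.$$

It may be viewed as a planar Dirichlet counterpart of the Casten–Holland–Matano theorem [11, 12], which excludes stable patterns in convex domains under the Neumann condition. Theorem 3.2 gives a criterion for a range of amplitudes to contain at most one stable solution. Section 4 applies both theorems to NEMS.

Several ingredients are classical. The nodal argument is due to Cabré and Chanillo [13]. The function $E$ below is Payne's $P$-function [14], and the change of variables is modelled on the hodograph method of gas dynamics. The use of $|\nabla u|$ as a factor in the stability form goes back to Sternberg and Zumbrun [15]. Rescaling the energy is standard for one-dimensional time maps [16].

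## 2. NEMS with a stop or a repulsive Casimir force

Let $u$ be the deflection of a membrane fixed along the boundary of $\Omega\subset\mathbf R^2$, with the ground plate at $u=1$. The total force in [1], for constant profiles and pressure, is

$$F(u)=\frac{\lambda}{(1-u)^2}+\frac{\mu}{(1-u)^4}+P,\qquad \lambda>0,\ \mu\ge0,\ P\ge0. \tag{2.1}$$

We add a rigid stop at a height $\beta<1$, as in [6]. When the segment $\langle0,\beta\rangle$ is invariant in the sense of [1], the stop exerts no force.

In the second model the Casimir force is repulsive, and no stop is needed:

$$F(u)=\frac{\lambda}{(1-u)^2}-\frac{\mu}{(1-u)^4},\qquad 0<\mu<\lambda. \tag{2.2}$$

This is the model of [3, 4].

## 3. The research method

Let $\Omega\subset\mathbf R^2$ be a bounded convex domain. We call it *regular* if its boundary is $C^\infty$ and has positive curvature. Let $F\in C^\infty([0,\beta])$ be positive, and put $V(t)=\int_0^tF$. We consider the problem

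$$-\Delta u=F(u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{3.1}$$

and its version with a stop,

$$0\le u\le\beta,\qquad-\Delta u=F(u)\mathbf 1_{\{u<\beta\}}\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{3.2}$$

**Definition.** A *state of height* $\beta$ is a solution $u\in H_0^1(\Omega)\cap C(\bar\Omega)$ of (3.2). Its *contact set* is $K=\{u=\beta\}$. The state is *stable* (*strictly stable*) if the first Dirichlet eigenvalue of $L=-\Delta-F'(u)$ in $\Omega\setminus K$ is nonnegative (positive). For solutions of (3.1) these terms refer to the eigenvalue in $\Omega$.

Sub- and supersolutions belong to $H^1(\Omega)\cap C(\bar\Omega)$ and take values in $[0,\beta]$. A *subsolution* vanishes on $\partial\Omega$ and satisfies $-\Delta v\le F(v)$. A *supersolution* satisfies $-\Delta z\ge F(z)$ in $\{z<\beta\}$.

A (strictly) stable solution of (3.1) is a (strictly) stable state of height $\max u$. A subsolution extended by zero remains a subsolution in any larger domain. The results will use the following assumption.

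**(S)** *Either $\Omega$ is regular and $u$ is stable, or $\Omega$ is any bounded convex domain and $u$ is strictly stable.*

States are locally $C^{1,1}$ [17, Ch. 1] and smooth off $K$, up to the boundary if $\Omega$ is regular. They are superharmonic, so every component of $\Omega\setminus K$ reaches $\partial\Omega$. Hence $\Omega\setminus K$ is connected.

Choose $M\ge0$ so that $F(t)+Mt$ is nondecreasing. Let $z=T(w)$ solve the linear obstacle problem

$$\max\{-\Delta z+Mz-F(w)-Mw,\ z-\beta\}=0,\qquad z|_{\partial\Omega}=0 .$$

The operator $T$ is isotone. The two-sided approximations are

$$v^{(k+1)}=T(v^{(k)}),\qquad w^{(k+1)}=T(w^{(k)}),\qquad v^{(0)}=0,\quad w^{(0)}=\beta. \tag{3.3}$$

By the standard monotone method [17, 18], they converge uniformly to states $v^*\le w^*$. The state $v^*$ lies below every supersolution, and $w^*$ lies above every subsolution. Iteration from any supersolution $z$ converges to a state which is the greatest subsolution below $z$.

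**Lemma 1.**

a) The states $v^*$ and $w^*$ are stable.

b) If $u\le\beta$ is a stable solution of (3.1) and $F$ is strictly convex on $[0,\max u]$, then $u=v^*$.

c) If $u$ is a strictly stable state and $\delta>0$, there are a regular domain $\Omega'\supset\Omega$ and a stable state $u'$ in $\Omega'$ with $u\le u'\le u+\delta$ in $\Omega$.

*Proof.* a) An unstable state admits a positive first eigenfunction $\varphi$, with negative eigenvalue, in a smooth domain compactly contained in $\Omega\setminus K$. Extend $\varphi$ by zero. For small $t>0$, the function $w^*+t\varphi$ would be a subsolution, or $v^*-t\varphi$ a supersolution. This contradicts extremality.

b) Put $\xi=u-v^*\ge0$. Where $\xi>0$ we have $L\xi=F(u)-F(v^*)-F'(u)\xi<0$. Testing with $\xi$ contradicts stability unless $\xi=0$.

c) Solve $L\varphi=1$ with $\varphi-1\in H_0^1(\Omega\setminus K)$. This function is bounded, and it is bounded below by a positive constant because small constants $c$ satisfy $Lc\le1$. For small $t>0$, the function $z=\min(\beta,u+t\varphi)$ equals $\beta$ near $K$, and we extend it by $\beta$ on $K$. It satisfies $-\Delta z\ge F(z)+t/2$ in $\{z<\beta\}$.

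Assume $0\in\Omega$. For $t$ small and then $r>1$ close to $1$, the function $z_r(x)=z(x/r)$ is a strict supersolution with $u\le z_r\le u+\delta$ in $\Omega$. Take a regular $\Omega'$ with $\Omega\subset\Omega'\Subset r\Omega$, and let $u'$ be the greatest subsolution below $z_r$ in $\Omega'$. Then $u'\ge u$. Strictness gives $u'<z_r$ wherever $u'<\beta$, so the argument of a) shows that $u'$ is stable. ∎

We now introduce the transformation. Write

$$\nabla u=-p\,\nu,\quad p=|\nabla u|,\quad \nu=(\cos\theta,\sin\theta),\quad \tau=(-\sin\theta,\cos\theta),$$

$$E=\tfrac12p^2+V(u),\qquad E_0=V(\beta).$$

Let $H(\theta)$ be the support function of $\Omega$. Let $b(\theta)$ be the value of $E$ at the boundary point with outer normal $\nu(\theta)$. For $V(t)<E$ put $\rho(t,E)=\sqrt{2(E-V(t))}$ and

$$J(t,E)=\int_0^t\rho,\qquad D(t,E)=\int_0^t\rho^{-1},\qquad I(t,E)=\int_0^t\rho^{-3},\qquad B=J-\rho^4I,$$

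where the integrals are taken in the first variable. Note that $\rho(u,E)=p$.

**Lemma 2.** Let $\Omega$ be regular, and let $u$ be a stable state with $K\ne\emptyset$.

a) We have $p>0$ in $\bar\Omega\setminus K$, and $(\theta,E)$ is a diffeomorphism of this set onto

$$Q=\{(\theta,E)\in S^1\times\mathbf R:\ b(\theta)\le E<E_0\}.$$

As $E\to E_0$, the distance to $K$ tends to zero uniformly.

b) There is $\chi\in C^2(S^1\times(0,E_0))$, smooth on $Q$, with $\chi\to J(\beta,E_0)$ as $E\to E_0$. The derivative $\chi_E$ is bounded, and $\chi_E\le H$ with equality on $E=b$. On $Q$,

$$\chi_E=x\cdot\nu+D(u,E),\quad \chi_{E\theta}=x\cdot\tau,\quad \chi_{EE}=-I(u,E),\quad \chi_{\theta\theta}+\chi=J(u,E). \tag{3.4}$$

c) Whenever $t\ge0$ and $V(t)<E<E_0$,

$$\rho(t,E)^4\chi_{EE}+\chi_{\theta\theta}+\chi\le B(t,E). \tag{3.5}$$

Equality holds exactly when $(\theta,E)\in Q$ and $t=u(\theta,E)$.

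*Proof.* a) For a unit vector $e$, the Lipschitz function $\partial_eu$ vanishes on $K$ and solves $L\partial_eu=0$ off $K$. On $\partial\Omega$ it is positive on one arc and negative on the opposite arc.

Suppose that a component of $\{\partial_eu>0\}$ does not adjoin the positive arc. The restriction of $\partial_eu$ to this component belongs to $H_0^1(\Omega\setminus K)$ and makes the quadratic form of $L$ vanish. By stability it is a first eigenfunction. It is therefore positive throughout $\Omega\setminus K$, which is false. Thus $\{\partial_eu>0\}$ is connected, and so is $\{\partial_eu<0\}$.

It follows that $\partial_eu$ and $\nabla\partial_eu$ have no common zero in $\Omega\setminus K$. Indeed, by [19] four segments with alternating signs would issue from such a zero. Joining the positive ones within $\{\partial_eu>0\}$ would give a Jordan curve separating the negative ones. Consequently, the critical points of $u$ off $K$ are nondegenerate. Taking $e=\tau$ shows that $\nabla\theta\ne0$ at all other points off $K$. On $\partial\Omega$ we have $p>0$, and $\partial_\tau\theta>0$ is the curvature.

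Symmetry of $D^2u$ and the equation give $\partial_\tau p=p\,\partial_\nu\theta$ and $\partial_\nu p+p\,\partial_\tau\theta=F(u)$. Hence

$$\partial_\tau E=p^2\partial_\nu\theta,\qquad\partial_\nu E=-p^2\partial_\tau\theta. \tag{3.6}$$

So $\nabla E$ is orthogonal to $\nabla\theta$, has length $p^2|\nabla\theta|$, and points inward on $\partial\Omega$. Off $K$, the critical points of $E$ are those of $u$, and at them

$$D^2E=-\det(D^2u)\,\mathrm{Id}. \tag{3.7}$$

Thus $E$ has only nondegenerate local maxima and minima off $K$. Its global maximum is attained at a zero of $\nabla u$. It therefore equals $E_0$ and is attained only on $K$.

Follow the flow of $-\nabla E$ from any point of $\Omega\setminus K$ other than a local maximum. The trajectory stays in a compact subset of $\bar\Omega\setminus K$. It either leaves through $\partial\Omega$ or tends to a local minimum. Both alternatives are open, the set of starting points is connected, and the first alternative occurs. Hence there are no local minima.

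Since $\theta$ is constant on trajectories, every noncritical point lies on the ascending trajectory $\Gamma_\theta$ from the unique boundary point with the same angle $\theta$. Near a local maximum $x_1\notin K$, all angles occur. Every $\Gamma_\theta$ would then end at $x_1$, giving $E\le E(x_1)<E_0$ off $K$. This contradicts continuity at $\partial K$.

There are therefore no critical points off $K$, and $E$ increases from $b(\theta)$ to $E_0$ along each $\Gamma_\theta$. This proves a).

b) Regard $x$ and $u$ as functions on $Q$. By (3.6), $x_\theta$ is $p^2$ times $x_E$ rotated clockwise through a right angle. Together with $du=-p\,\nu\cdot dx$, this gives

$$x_E\cdot\nu=-u_E/p,\qquad x_\theta\cdot\nu=-u_\theta/p,\qquad x_\theta\cdot\tau=p\,u_E .$$

Put $h=x\cdot\nu+D(u,E)$ and $j=J(u,E)$. Differentiation yields

$$h_E=-I(u,E),\qquad h_\theta=x\cdot\tau,\qquad h_{\theta\theta}+h=p\,u_E+D(u,E)=j_E .$$

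For $0<E<b(\theta)$ set $h=H$ and $j=(H''+H)(E-b)<0$. Then $h$ is $C^1$, $j$ is continuous, and $h_{\theta\theta}+h=j_E$ holds in distributions on the whole cylinder. Moreover $h\le H$. The function $h$ is bounded, since $D(u,E)\le(2\beta/\min F)^{1/2}$. Define

$$\chi=J(\beta,E_0)-\int_E^{E_0}h\,dE'.$$

As $j\to J(\beta,E_0)$ uniformly when $E\to E_0$, we obtain $\chi_{\theta\theta}+\chi=j$. All the assertions of b) follow.

c) Outside $Q$ the left side of (3.5) is negative, while $B\ge0$. On $Q$ it equals

$$\int_0^{u}\left[\rho(t',E)-\rho(t,E)^4\rho(t',E)^{-3}\right]dt'.$$

The integrand is positive for $t'<t$ and negative for $t'>t$. The integral is therefore largest exactly when $u=t$, and then it equals $B(t,E)$. ∎

By c), $\chi$ solves an equation whose left side is a supremum of affine operators. This is the convexity announced above. The next lemma is the maximum principle for its linearization,

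$$\mathcal L=p^4\partial_E^2+\partial_\theta^2+1 .$$

Put $s=E_0-E$. If $u$ is a stable solution of (3.1) and $\beta=\max u$, then by [13, Theorem 1] the set $K$ is a single nondegenerate maximum point. Placing the origin there and using (3.7), we get

$$p\asymp|x|\asymp s^{1/2},\qquad I(u,E)\asymp s^{-1/2}\qquad(s\to0). \tag{3.8}$$

**Lemma 3.** In the setting of Lemma 2, let $z\in C^2(Q)$ satisfy $\mathcal Lz\le0$ in $Q$ and $z_E\le0$ on $E=b$. Assume one of the following:

a) $z\ge-Cs$;

b) $u$ is a stable solution of (3.1), and $z\ge-Cs^{1/2}$.

Then either $z>0$ in $Q$, or $z\le0$ and $\mathcal Lz=0$ in $Q$.

*Proof. Step 1: the linearized equation.* From $L\nabla u=0$ we get $Lp=-p|\nabla\theta|^2$. By (3.6), the fields $p^2\nabla\theta$ and $p^{-2}\nabla E$ are divergence free, and $d\theta\,dE=p^2|\nabla\theta|^2dx$. Hence

$$L(p\psi)=-p|\nabla\theta|^2\left[\psi_{\theta\theta}+\psi+(p^4\psi_E)_E\right]. \tag{3.9}$$

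*Step 2: barriers.* Fix $E_1\in(\max b,E_0)$. Let $\varphi>0$ be smooth on the preimage of $\{E_1\le E<E_0\}$, with $L\varphi\ge0$ and $\nabla\varphi\in L^1(dx)$. Put $\psi=\varphi/p$. We claim that

$$\eta=\int_E^{E_0}\psi\,dE'\qquad\text{satisfies}\qquad\mathcal L\eta\le0. \tag{3.10}$$

Let $\zeta(\theta)>0$ be smooth, and put $\gamma=\min\{1,(p-\delta)_+/\delta\}$ with $\delta$ small. Multiply the bracket in (3.9) by $\zeta\gamma$ and integrate over $E>E_1$. This gives

$$\iint\psi\,(\zeta''+\zeta)\gamma\,d\theta\,dE\le\int\zeta\,p^4\psi_E\big|_{E=E_1}\,d\theta+R_\delta,$$

where

$$R_\delta=\frac1\delta\int_{\delta<p<2\delta}\left(\zeta p\nabla\varphi-\zeta\varphi\nabla p-\zeta'\varphi p\nabla\theta\right)\cdot\nabla p\,dx .$$

The gradient $\nabla p$ is bounded. Absorbing the third term into the second by Young's inequality, we obtain

$$R_\delta\le C\int_{\delta<p<2\delta}|\nabla\varphi|\,dx+\max\frac{\zeta'^2}{2\zeta}\iint_{\delta<p<2\delta}\psi\,d\theta\,dE .$$

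The choice $\zeta=1$ shows that $\psi$ is integrable. Then $\limsup_{\delta\to0}R_\delta\le0$ for every $\zeta$. Therefore

$$\eta_{\theta\theta}+\eta\le p^4\psi_E=-p^4\eta_{EE}$$

in distributions on the circle $E=E_1$, and likewise on every higher circle. If $\varphi$ is a positive solution of $L\varphi\ge0$ on all of $\Omega\setminus K$, smooth up to $\partial\Omega$, then integrating the bracket in (3.9) along vertical segments extends (3.10) to all of $Q$.

In particular, $\eta(\cdot,E_1)$ has a continuous semiconcave representative, which we use. Locally $\eta$ is then a smooth function plus a concave function of $\theta$. It is positive, and $\eta_E=-\psi$.

For a $C^2$ function plus a concave function of $\theta$, the inequality $\mathcal L\le0$ passes to every $C^2$ function touching it from below. Such a function is thus a viscosity supersolution. If it is nonnegative, the strong maximum principle and Hopf's lemma apply with their usual barrier proofs [20].

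*Step 3: choice of barriers.* Let $\eta_0$ correspond to the first eigenfunction of $L$ in $\Omega\setminus K$. Stability makes this choice admissible. We have $\mathcal L\eta_0\le0$ and $\eta_0>0$ in $Q$, and $\partial_E\eta_0=0$ on $E=b$.

For $E_1$ close to $E_0$, let $\eta_1$ correspond to the following function.

- In case a), take $\varphi=1-N(\beta-u)$ with $N>\max|F'|/\min F$. Then $L\varphi=NF-F'\varphi>0$. Since $p\to0$, we have $\eta_1/s\to\infty$.
- In case b), take $\varphi=\log(1/|x|)-|x|$. Then $L\varphi=|x|^{-1}-F'\varphi>0$ near the origin. By (3.8), $\eta_1/s^{1/2}\to\infty$.

In both cases $\liminf z/\eta_1\ge0$ as $E\to E_0$, uniformly in $\theta$.

*Step 4: sliding.* If $z>0$ on the compact set $Q\cap\{E\le E_1\}$, put $t=0$. Otherwise choose $t\ge0$ so that $\tilde z=z+t\eta_0$ has minimum zero on this set.

Suppose that $\tilde z$ is negative somewhere above $E_1$. Then $\tilde z/\eta_1$ attains a negative minimum $-t_1$ at an interior point. The nonnegative supersolution $\tilde z+t_1\eta_1$ vanishes there and is positive on $E=E_1$, which is impossible. Thus $\tilde z\ge0$ in $Q$.

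Since $\tilde z_E\le0$ on $E=b$, the strong maximum principle and Hopf's lemma give $\tilde z>0$ or $\tilde z\equiv0$. In the first case $t=0$ and $z>0$. In the second, $z=-t\eta_0\le0$ and $\mathcal Lz\ge0$, so $\mathcal Lz=0$. ∎

We can now compare two stable states $u_1,u_2$ of the same height $\beta$ in a regular domain, both with nonempty contact sets. Let $\chi_i$ and $Q_i$ be given by Lemma 2. Let $\mathcal L$ correspond to $u_1$, and put $z=\chi_2-\chi_1$.

Applying (3.5) to both functions with $t=u_1(\theta,E)$ gives $\mathcal Lz\le0$ on $Q_1$. Lemma 2 b) gives $|z|\le Cs$, and $z_E\le0$ on the lower boundary of $Q_1$. So Lemma 3 applies.

Suppose that its second alternative holds. The equality case of (3.5) gives $Q_1\subset Q_2$ and $u_1=u_2$ as functions on $Q_1$. By (3.4), $z_{\theta\theta}+z=0$ and $z_{EE}=0$ there. On full circles, $z$ is nonpositive and has mean zero, so it vanishes. Since $z_{EE}=0$, it vanishes on all of $Q_1$.

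Now (3.4) shows that the two inverse maps $x(\theta,E)$ agree on $Q_1$. Hence $u_1=u_2$ off the contact set of $u_1$. They also agree on that set, since $u_2\le\beta$ is superharmonic and equals $\beta$ on its boundary.

Consequently, $u_1\ne u_2$ implies $\chi_2>\chi_1$ on $Q_1$. By symmetry it also implies $\chi_1>\chi_2$ on $Q_2$. As $Q_1\cap Q_2\ne\emptyset$, we conclude that $u_1=u_2$.

If a stable state $u$ touches the stop, then so does the stable state $w^*\ge u$. Therefore $u=w^*$.

For a strictly stable $u$ touching the stop in a general convex domain, take $u'$ from Lemma 1 c). It also touches the stop, so it is the greatest subsolution in $\Omega'$. Thus $w^*\le u'\le u+\delta$ in $\Omega$ for every $\delta>0$, and again $u=w^*$.

Applying this to solutions of (3.1), with $\beta=\max u$, we arrive at the main result.

**Theorem 3.1.** *Let $F\in C^\infty([0,\beta])$ be positive. A state of height $\beta$ which touches the stop and satisfies (S) equals $w^*$.*

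*In particular, let $u$ be a solution of (3.1) satisfying (S). Then $v\le u$ for every subsolution $v$ with $\max v\le\max u$. The solutions satisfying (S) are totally ordered and are determined by their maxima. Each is the limit of the upper approximations (3.3) with $\beta=\max u$.*

Next we compare stable solutions with different maxima. Put

$$a(t)=\frac{V^2\,(3F'^2-FF'')}{F^4}(t)-\frac34 .$$

Let $\Omega$ be regular, and let $u_1,u_2$ be stable solutions of (3.1) with maxima $\beta_1<\beta_2$. Assume that

$$\int_{t_0}^{m}a(t)\sqrt{V(m)-V(t)}\,dt>0\qquad\text{whenever } \beta_1<m\le\beta_2,\ \ 0\le t_0<m. \tag{3.11}$$

We shall derive a contradiction.

Apply Lemma 2 to each $u_i$ at its own height $\beta_i$, with the origin at the maximum point of $u_1$. Write $Q$, $\mathcal L$, $s$ and $E_0=V(\beta_1)$ for the objects belonging to $u_1$. Put $G=V^{-1}$ and $\kappa_2=V(\beta_2)/E_0>1$.

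Fix a point $(\theta,E)\in Q$, and let $y=V(u_1(\theta,E))$. For $1\le\kappa\le\kappa_2$ define

$$A(\kappa)=\kappa^{-1}J\big(G(\kappa E_0),\kappa E_0\big),\qquad C(\kappa)=\kappa^{-1}B\big(G(\kappa y),\kappa E\big).$$

We first show that $\Phi=A-C$ is strictly convex in $\kappa^2$. Substituting $V(t)=\kappa r$ in both integrals gives

$$\Phi(\kappa)=\int_0^{E_0}\sqrt\kappa\,G'(\kappa r)\sqrt{2(E_0-r)}\;\omega(r)\,dr,$$

where $\omega=1$ for $r\ge y$, and

$$\omega(r)=1-\sqrt{\frac{E-r}{E_0-r}}\left(1-\frac{(E-y)^2}{(E-r)^2}\right)\qquad(r<y).$$

The weight $\omega$ is positive, nondecreasing and independent of $\kappa$. Since $G'=1/F$ and $G'''=(3F'^2-FF'')/F^5$,

$$(\kappa^2\partial_\kappa^2-\kappa\partial_\kappa)\left[\sqrt\kappa\,G'(\kappa r)\right]=\sqrt\kappa\,G'(\kappa r)\,a(G(\kappa r)).$$

Write $\omega$ as a positive superposition of indicators of intervals $[r_0,E_0]$. Then $\kappa^2\Phi''-\kappa\Phi'$ is a positive superposition of the integrals (3.11) with $m=G(\kappa E_0)$. It is therefore positive for $\kappa>1$. With $\alpha=(\kappa_2^2-1)/2$, we obtain

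$$\Phi(\kappa_2)-\Phi(1)-\alpha\Phi'(1)>0. \tag{3.12}$$

Now introduce on $Q$ the functions

$$\hat\chi(\theta,E)=\kappa_2^{-1}\chi_2(\theta,\kappa_2E),\qquad \Pi=E\,\partial_E\chi_1-\chi_1 .$$

Inequality (3.5) gives $\mathcal L\hat\chi\le C(\kappa_2)$ and $\mathcal L\chi_1=C(1)$. Differentiating (3.4), we find

$$\mathcal L\Pi=E\,(D-p^4I_E)-p^4I-J=C'(1).$$

Here $I_E$ is the partial derivative at fixed $t$, and the functions are evaluated at $(u_1,E)$.

As $E\to E_0$, the functions $\hat\chi$, $\chi_1$ and $\Pi$ tend respectively to $A(\kappa_2)$, $A(1)$ and $E_0D(\beta_1,E_0)-J(\beta_1,E_0)=A'(1)$. The first two approach their limits with error $O(s)$. Since $\Pi_E=-EI$, the estimates (3.8) give $\Pi-A'(1)\asymp s^{1/2}$, with positive sign.

Consider

$$z=\hat\chi-\chi_1-\alpha\Pi-\left[A(\kappa_2)-A(1)-\alpha A'(1)\right].$$

By (3.12), $\mathcal Lz<0$ in $Q$. On the lower boundary, $\Pi_E=0$ and $\hat\chi_E\le H=\partial_E\chi_1$, so $z_E\le0$. Finally, $-Cs^{1/2}\le z<0$ for small $s$. Both alternatives of Lemma 3 fail, and we have the desired contradiction.

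Theorem 3.1 excludes distinct stable solutions with equal maxima, so we have established the following criterion.

**Theorem 3.2.** *Let $\Omega$ be regular and $F\in C^\infty([0,\beta_2])$ positive, and let $0<\beta_1<\beta_2$. If (3.11) holds, then (3.1) has at most one stable solution with maximum in $[\beta_1,\beta_2]$.*

## 4. Application to the NEMS models

The force (2.1) is positive and strictly convex on $[0,\beta]$. A stable state which does not touch the stop equals $v^*$, by Lemma 1 b). A state which touches it and satisfies (S) equals $w^*$, by Theorem 3.1. Both $v^*$ and $w^*$ are stable and nondecreasing in $\lambda$. This gives the first application.

**Theorem 4.1.** *Let $F$ be given by (2.1), and let $0<\beta<1$. Every state satisfying (S) is $v^*$ or $w^*$.*

*If $\Omega$ is regular, these are exactly the stable states. Moreover, the state is then unique, and the approximations (3.3) have a common limit, unless $\max v^*<\beta=\max w^*$. For fixed $\mu$ and $P$, the exceptional values of $\lambda$ form one interval, possibly empty.*

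Turn to the force (2.2), and put $\varepsilon=\sqrt{\mu/\lambda}$. Then $F>0$ below $1-\varepsilon$ and $F<0$ on $(1-\varepsilon,1)$. By the maximum principle, all classical solutions with $u<1$ satisfy $0<u<1-\varepsilon$ in $\Omega$.

The iteration (3.3) with $\beta=1-\varepsilon$ converges to the least and greatest solutions $v^*$ and $w^*$. Any $\beta\in(\max w^*,1-\varepsilon)$ gives the same limits and has $F>0$ on $[0,\beta]$. Thus Section 3 applies, and Theorem 3.1 orders the stable solutions for every $\varepsilon<1$.

Assume now that $\varepsilon\le1/10$. The force is increasing and strictly convex on $[0,\beta_c]$, where

$$\beta_c=1-\sqrt{10/3}\;\varepsilon>0.817 .$$

By Lemma 1 b), a stable solution with maximum at most $\beta_c$ equals $v^*$.

We verify (3.11) for every $m\in(\beta_c,1-\varepsilon)$. With $\xi=\varepsilon/(1-t)$ and $q=\xi^2<1$, direct differentiation gives

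$$a(t)+\frac34=t^2\left(1-\frac{\xi^2+\xi\varepsilon+\varepsilon^2}{3}\right)^2\frac{6-22q+28q^2}{(1-q)^4}.$$

The expression in the large parentheses is at least $1-(q+\varepsilon^2)/2$. Its square is therefore at least $(1-q)(1-\varepsilon^2)$. Also,

$$8(6-22q+28q^2)-41(1-q)^3=7-53q+101q^2+41q^3>0,$$

because $53^2<4\cdot7\cdot101$. Hence

$$a(t)\ge\tfrac{41}{8}(1-\varepsilon^2)\,t^2-\tfrac34\ge5t^2-\tfrac34 .$$

The last polynomial changes sign once, from negative to positive, at a point below $\beta_c$. It therefore suffices to check (3.11) for this polynomial with $t_0=0$, and we may discard the positive part of the integral over $[\beta_c,m]$.

Since $V$ is convex on $[0,\beta_c]$, the ratio $(V(m)-V(t))/(\beta_c-t)$ increases there. The remaining integral is thus at least a positive multiple of

$$\int_0^{\beta_c}\left(5t^2-\tfrac34\right)\sqrt{\beta_c-t}\,dt=\beta_c^{3/2}\left(\tfrac{16}{21}\beta_c^2-\tfrac12\right).$$

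This is positive, since $0.817^2>21/32$.

By Theorem 3.2, in a regular domain every stable solution with maximum above $\beta_c$ equals $w^*$. For a strictly stable solution with such a maximum in a general convex domain, apply this to $u'$ from Lemma 1 c). As before, $w^*\le u'\le u+\delta$, so $u=w^*$. For fixed $\varepsilon$, both extremal solutions increase with $\lambda$. We summarize.

**Theorem 4.2.** *Let $F$ be given by (2.2), with $0<\mu\le\lambda/100$. Every solution of (3.1) satisfying (S) is $v^*$ or $w^*$.*

*If $\Omega$ is regular, these are exactly the stable solutions. Moreover, the solution is then unique, and the approximations (3.3) have a common limit, unless $\max v^*\le\beta_c<\max w^*$. For a fixed ratio $\mu/\lambda$, the exceptional values of $\lambda$ form one interval, possibly empty.*

For a weak Casimir force this covers every voltage with $\lambda>\mu$. Indeed, if $\mu<\lambda<100\mu$, then

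$$F'=2\mu\varepsilon^{-5}q^{3/2}(1-2q)<14000\,\mu .$$

If $14000\mu$ does not exceed the first Dirichlet eigenvalue of $-\Delta$ in $\Omega$, testing the equation for $w^*-v^*$ with this difference gives uniqueness in that range. Such a membrane has at most two solutions satisfying (S) for every $\lambda>\mu$.

## 5. Conclusions

For every smooth positive force law, the stable equilibria of a regular convex membrane form a chain, and each is determined by its largest deflection. The attractive Casimir model with a stop has at most two stable states for all admissible parameters. The same holds for the repulsive model without pressure when $\mu\le\lambda/100$. In both cases the stable states are the limits of the two-sided approximations. For convex membranes with corners or flat sides, these conclusions hold for strictly stable states.

For the repulsive force with pressure, or with larger $\mu/\lambda$, Theorem 3.1 still orders the stable solutions as long as $F(0)>0$ and $P\ge0$. Apart from the weak-force case above, we have not counted them. Variable dielectric profiles and the number of unstable solutions are not treated.

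The method is two-dimensional. Lemma 2 has no direct analogue in high dimensions, where strictly stable solutions in convex domains may have many maxima [21].

## REFERENCES

1. O. Konchakovska, M. Sidorov, "Using the two-sided approximations method for the numerical research of nanoelectromechanical systems under the action of the Casimir force", *Bulletin of V.N. Karazin Kharkiv National University, series Mathematical modelling. Information technology. Automated control systems*, vol. 56, pp. 21–34, 2022.
2. P. Esposito, N. Ghoussoub, Y. Guo, *Mathematical Analysis of Partial Differential Equations Modeling Electrostatic MEMS*, AMS, 2010.
3. A. E. Lindsay, J. Lega, K. B. Glasner, "Derivation and equilibrium analysis of a regularized model for electrostatic MEMS", arXiv:1310.0422.
4. A. Iuorio, N. Popović, P. Szmolyan, "Singular perturbation analysis of a regularized MEMS model", arXiv:1807.02069.
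5. C. Naudet, A. E. Lindsay, "Numerical bifurcation analysis of post-contact states in mathematical models of Micro-Electromechanical Systems", arXiv:2307.08818.
6. Ph. Laurençot, Ch. Walker, "A constrained model for MEMS with varying dielectric properties", arXiv:1707.03590.
7. P. Cardaliaguet, R. Tahraoui, "Some uniqueness results for Bernoulli interior free-boundary problems in convex domains", *Electron. J. Differential Equations*, no. 102, pp. 1–16, 2002.
8. D. Bartolucci, P. Cosentino, R. Dutta, P.-D. Thizy, "Uniqueness of positive solutions of the planar Lane–Emden equation on bounded convex domains", arXiv:2612.01713.
9. H.-G. Chen, P. Luo, S. Peng, F. Zhong, Y. Zhou, "Uniqueness of positive solutions of the Lane–Emden equation in smooth convex planar domains", arXiv:2611.39692.
10. Y. R.-Y. Zhang, "Strictly stable solutions in uniformly convex planar domains may have nonconvex superlevel sets", arXiv:2607.06031.
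11. R. G. Casten, C. J. Holland, "Instability results for reaction diffusion equations with Neumann boundary conditions", *J. Differential Equations*, vol. 27, pp. 266–273, 1978.
12. H. Matano, "Asymptotic behavior and stability of solutions of semilinear diffusion equations", *Publ. RIMS*, vol. 15, pp. 401–454, 1979.
13. X. Cabré, S. Chanillo, "Stable solutions of semilinear elliptic problems in convex domains", *Selecta Math.*, vol. 4, pp. 1–10, 1998.
14. R. Sperb, *Maximum Principles and Their Applications*, Academic Press, 1981.
15. P. Sternberg, K. Zumbrun, "Connectivity of phase boundaries in strictly convex domains", *Arch. Ration. Mech. Anal.*, vol. 141, pp. 375–400, 1998.
16. R. Schaaf, *Global Solution Branches of Two Point Boundary Value Problems*, Springer, 1990.
17. A. Friedman, *Variational Principles and Free-Boundary Problems*, Wiley, 1982.
18. H. Amann, "Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces", *SIAM Review*, vol. 18, pp. 620–709, 1976.
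19. P. Hartman, A. Wintner, "On the local behavior of solutions of non-parabolic partial differential equations", *Amer. J. Math.*, vol. 75, pp. 449–476, 1953.
20. L. A. Caffarelli, X. Cabré, *Fully Nonlinear Elliptic Equations*, AMS, 1995.
21. K. Wang, J. Wei, K. Wu, W. Yang, "On the number of blow-up points of extremal solutions in convex domains", arXiv:2612.26789.
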